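# How Much Order Is Enough: Near-Minimax Contextual Packaging with Partially Ordered Contexts and Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shipper of perishable goods observes several features of each order and sets several packaging levers. Gong and Johnson obtain $\tilde O(\sqrt T)$ regret for this problem with finitely many actions, assuming that contexts and actions have each been ranked on a line. We keep only the coordinatewise partial orders. Contexts are i.i.d. in $\mathbb R^d$, an action sets $m$ levers, and the bounded expected cost satisfies Topkis's conditions of decreasing differences and submodularity.

For every context distribution, we determine the minimax regret up to logarithms and a polynomial in $d$, $m$ and the number of levels per lever. The answer is a formula in the largest unions of antichains of a random sample. It extends to continuous levers when the cost is convex in the action. A polynomial-time algorithm attains the upper bound without knowing the distribution. For a fixed finite action set, $\tilde O(\sqrt T)$ regret is possible exactly when the largest antichain among $k$ random contexts has expected size $\tilde O(\sqrt k)$. Two independent continuous features pass this test, and three do not.

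**Key words:** Contextual bandits, Contextual packaging, Monotone comparative statics, Partial orders, Minimax regret

## 1. Introduction

A hotter day calls for more ice in a meal kit box, and so does a longer trip. It is much less clear how a short hot trip compares with a long mild one. The decisions have the same difficulty: a box with more ice and a thinner liner is not obviously stronger or weaker than the reverse.

Gong and Johnson introduced the *contextual packaging* problem and identified a *directional structure* in it: stronger packaging is worth more in harsher conditions. Their analysis starts after offline data have ranked all contexts, and all actions, on a line. This paper asks what can be learned from the comparisons that need no such ranking.

### 1.1. Motivation

Partial orders are the usual setting of monotone comparative statics. Topkis (1978) showed that optimal decisions increase with a partially ordered parameter when the cost has decreasing differences and is submodular in the decision. Many structural results in operations rest on this theorem, so it is natural to ask what its hypotheses are worth to a learner.

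Two obstacles arise. A monotone policy is no longer a list of thresholds, since its switching boundaries are surfaces. In addition, the number of actions is exponential in the number of levers. Running exponential weights (Auer et al. 2002) on a cover of the monotone policies on $[0,1]^d$ gives regret of order $T^{d/(d+1)}$, times a factor exponential in $m$. We show that this exponent is too large for every $d\ge2$, and that the exponential factor is unnecessary.

### 1.2. Our Work

Let $w_j(k)$ be the expected size of the largest union of $j$ antichains among the distinct values of $k$ random contexts. For levers with $q+1$ levels, define

$$G_q(T)=\max_{1\le k\le T}\ \sqrt{T/k}\;\, w_{\min\{q,\lfloor\sqrt{T/k}\rfloor\}}(k). \tag{1}$$

Continuous levers correspond to $q=\infty$. All results assume i.i.d. contexts, costs in $[0,1]$, and Topkis's conditions. None assumes continuity in the context.

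- For every distribution on $\mathbb R^d$, every algorithm has worst-case regret $\tilde\Omega(G_q(T)/d)$, even if it knows the distribution (Theorem 1).
- A polynomial-time algorithm that does not know the distribution has regret $\tilde O(m^3q^2G_q(T))$, although there are $(q+1)^m$ actions (Theorem 2).
- If the cost is convex in the action, the algorithm has regret $\tilde O(m^3G_\infty(T))$ for continuous levers and $\tilde O(G_q(T))$ for a single discrete lever. The latter is tight in $q$ as well as $T$.

| Features | Fixed finite action set | One lever, $q+1$ levels, convex cost | Continuous levers, convex cost |
|---|---|---|---|
| $d=1$ | $T^{1/2}$ | $\min\{\sqrt{qT},\,T^{2/3}\}$ | $T^{2/3}$ |
| $d=2$ | $T^{1/2}$ | $\min\{q\sqrt T,\,T^{3/4}\}$ | $T^{3/4}$ |
| $d\ge3$ | $T^{1-1/d}$ | $\min\{q^{2/d}T^{1-1/d},\,T^{\frac{d+1}{d+2}}\}$ | $T^{\frac{d+1}{d+2}}$ |

**Table 1.** Minimax regret for uniform contexts on $[0,1]^d$, up to logarithms, with $d$ and $m$ fixed. The two outer entries of the first row are the exponents found by Gong and Johnson.

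### 1.3. Paper Layout

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 develops the structure and proves the lower bound. Section 5 presents the algorithm. Section 6 evaluates (1), and Section 7 concludes.

## 2. Literature Review

### 2.1. Contextual Bandits

The closest work is that of Gong and Johnson. With totally ordered contexts and $K$ totally ordered actions, they give a regret bound of $\tilde O(K^5\sqrt T)$, and they find the exponent $2/3$ for continuous actions. They state the finite-action bound under the weaker assumption that the optimal action is monotone. We use the full directional structure.

Other papers make each arm's reward monotone, instead of the differences between arms. Chatterjee and Sen (2021) treat a scalar context. A recent preprint (arXiv:2612.34438) treats rewards that are coordinatewise monotone in $r$ indices and obtains the tight exponent $(r+1)/(r+2)$. This is also the exponent for Lipschitz rewards in $r$ dimensions (Perchet and Rigollet 2013). Table 1 shows that monotone differences allow strictly smaller exponents for finite action sets. Han et al. (2020) use monotone optimal actions together with feedback shared across contexts, which is unavailable here.

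Without contexts, submodular bandit minimization reduces to convex bandits through the Lovász extension (Lovász 1983, Hazan and Kale 2012, Bach 2019). We use the convex bandit algorithm of Fokkema et al. (2024) as a subroutine.

### 2.2. Learning on Partial Orders

The exponent $1/d$ is familiar from offline classification (Scott and Nowak 2006) and from isotonic regression, where antichains also supply lower bounds (Han et al. 2019). Tao and Wang (2021) decompose a sample into chains to learn a monotone classifier from few label queries. Our search along chains is in the same spirit. A bandit learner, however, cannot choose its contexts and pays for every experiment.

We borrow several other ideas. The duality of Greene and Kleitman (1976) connects our two bounds. Stopping an experiment that falls behind a baseline comes from conservative bandits (Wu et al. 2016). Lemma 5 is a sample compression argument (Littlestone and Warmuth 1986), and Lemma 6 resembles proportional allocation (Agrawal et al. 2018). Appendix A uses random isolation (Valiant and Vazirani 1986) and the counting method of Kleitman and Winston (1982).

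## 3. Problem Formulation

Contexts $x_1,\dots,x_T$, with $T\ge2$, are i.i.d. from a Borel distribution $\mu$ on $\mathbb R^d$. The action space is $\mathcal A=\{0,1/q,\dots,1\}^m$, which means $[0,1]^m$ when $q=\infty$. Both spaces are ordered coordinatewise. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

In round $t$ the learner sees $x_t$, chooses $a_t$, and observes one cost in $[0,1]$. Given the past, the law of this cost depends only on $(x_t,a_t)$, and its mean is $\ell(x_t,a_t)$. The unknown function $\ell$ is Borel in $x$ and continuous in $a$. Define

$$\ell^*(x)=\min_a\ell(x,a),\qquad g(x,a)=\ell(x,a)-\ell^*(x),\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T g(x_t,a_t).$$

For a randomized policy $\pi$, the notations $\ell(x,\pi)$ and $g(x,\pi)$ average over its action at $x$. For a distribution $\nu$ of contexts, let $\ell_\nu(a)=\int\ell(x,a)\,d\nu(x)$ and $v_\nu=\min_a\ell_\nu(a)$.

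We consider three regimes.

- **(A)** $q<\infty$.
- **(B)** $q=\infty$, and each $\ell(x,\cdot)$ is convex.
- **(C)** $m=1$, $q<\infty$, and each $\ell(x,\cdot)$ has nondecreasing increments.

In each regime, the *minimax regret* for $\mu$ is the smallest worst-case regret over instances satisfying Properties 1 and 2 below. The letters $c$ and $C$ denote positive absolute constants. The notation $\tilde O$ hides powers of the logarithms of the finite parameters.

## 4. Structural Properties

### 4.1. Directional Structure

**Property 1 (Directional Structure).** If $x\le y$, then $\ell(y,a)-\ell(x,a)$ is nonincreasing in $a$.

**Property 2 (Complementary Levers).** For all $x,a,b$,
$$\ell(x,a\wedge b)+\ell(x,a\vee b)\le\ell(x,a)+\ell(x,b).$$

These are Topkis's conditions, and we assume them throughout. Property 2 is automatic when $m=1$. Their first consequence is that an action which does well on average below a context, and on average above it, does well at that context.

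**Lemma 1.** *Let $\nu^-$ be supported on $\{y:y\le x\}$ and $\nu^+$ on $\{z:z\ge x\}$. Then for every action $a$,*
$$g(x,a)\le[\ell_{\nu^-}(a)-v_{\nu^-}]+[\ell_{\nu^+}(a)-v_{\nu^+}].$$

*Proof.* Let $b$ be optimal at $x$, and let $y\le x\le z$. Property 2 and then Property 1 give
$$\begin{aligned}
g(x,a)&\le[\ell(x,a)-\ell(x,a\wedge b)]+[\ell(x,a)-\ell(x,a\vee b)]\\
&\le[\ell(y,a)-\ell(y,a\wedge b)]+[\ell(z,a)-\ell(z,a\vee b)].
\end{aligned}$$
Average over $y\sim\nu^-$ and $z\sim\nu^+$. □

A *box* is a set $[y,z]=\{x:y\le x\le z\}$. It is *$\varepsilon$-pure* if some single action $a$ has $g(x,a)\le\varepsilon$ throughout the box.

**Lemma 2.** *Suppose $y_1\le z_1\le y_2\le\dots\le y_r\le z_r$, and no $[y_i,z_i]$ is $\varepsilon$-pure. Then the $y_i$ are distinct and $r\le\min\{mq,2/\varepsilon\}$.*

*Proof.* A single point is pure, so $y_i\ne z_i$ and the $y_i$ are distinct.

Let $s(x)=\ell(x,\mathbf 0)-\ell(x,\mathbf 1)\in[-1,1]$. For $y\le x$, Property 1 shows that the maximum and minimum of $\ell(x,\cdot)-\ell(y,\cdot)$ differ by $s(x)-s(y)$. Thus $s$ is nondecreasing, and an optimal action at $y_i$ has gap at most $s(z_i)-s(y_i)$ on $[y_i,z_i]$. Each of these differences exceeds $\varepsilon$, so $r\le2/\varepsilon$.

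If $q<\infty$, the greatest optimal action $a^*(x)$ exists and is nondecreasing in $x$ (Topkis 1978). Impurity forces $a^*(y_i)\ne a^*(z_i)$. The sum of the coordinates of $a^*$ therefore rises by at least $1/q$ across each box, which gives $r\le mq$. □

### 4.2. Chains and Antichains

In a *chain* every two elements are comparable. In an *antichain* no two are. The *$j$-width* of a finite partial order is the size of its largest union of $j$ antichains. Thus $w_j(k)$ is the expected $j$-width of the set $\{x_1,\dots,x_k\}$. The theorem of Greene and Kleitman (1976) states that

$$j\text{-width}=\min_{\mathcal Q}\sum_{Q\in\mathcal Q}\min\{j,|Q|\}, \tag{2}$$

where $\mathcal Q$ ranges over partitions into chains. A minimizer can be computed in polynomial time by minimum-cost flow (Frank 1980).

The lower bound uses the left side of (2), because antichains hold independent decisions. The algorithm uses the right side, because Lemma 2 limits the number of decisions along a chain.

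### 4.3. Regret Lower Bound

**Theorem 1.** *For every $\mu$ on $\mathbb R^d$ and each of the regimes (A)–(C), the minimax regret is at least*
$$\frac{c\,G_q(T)}{d\log^3(2dT)}.$$
*This holds even if the learner knows $\mu$.*

An antichain of sample points may have probability zero, so we must first turn it into regions that contexts visit. Consider a finite partial order $\mathcal X$ with a distribution $\mu$, and fix $k$. Give each point the weight $\beta(x)=\min\{k\mu(x),1\}$, and each set the sum of the weights of its points.

A family of sets is *separated* if no point of one member is comparable with a point of another. Its *value* is $\sum_F\min\{\beta(F),1\}$, summed over its members. A set is *order-convex* if it contains every point lying between two of its points.

**Lemma 3.** *Let $\lambda=\lceil\log_2(4k|\mathcal X|)\rceil$. For every $j$, there are a nondecreasing $h:\mathcal X\to\mathbb Z$, integers $l_1<\dots<l_j$, and separated families $\mathcal F_i$ of order-convex subsets of $\{h=l_i\}$, whose values sum to at least*
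$$\frac{c\,w_j(k)}{\lambda\log^2(2k)}.$$

Appendix A proves Lemma 3.

*Proof of Theorem 1.* Let $k$ attain the maximum in (1), and put $j=\min\{q,\lfloor\sqrt{T/k}\rfloor\}$.

*Reduction to a finite order.* Cut each coordinate axis at its quantiles into $O(dk^3)$ intervals. Each interval is either a single point or has marginal probability at most $1/(2dk^3)$. This defines a nondecreasing map from $\mathbb R^d$ to a finite grid $\mathcal X$.

With probability at least $1-1/(2k)$, no two of $k$ random contexts have different coordinate values in the same interval. The map is then an order isomorphism on the sample. Hence it lowers $w_j(k)$ by at most $1/2\le w_j(k)/2$. Instances on $\mathcal X$ pull back to $\mathbb R^d$, and the position of a context within its grid cell carries no information about the costs. We therefore apply Lemma 3 on $\mathcal X$, where $\lambda=O(d\log(2dT))$.

*The instances.* Put $\Delta=\frac1{16}\sqrt{k/T}$. Give each member $F$ of each family an independent uniform sign $\sigma_F$, and let
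$$\Delta_F=\min\Big\{\Delta,\ \frac1{16\sqrt{T\mu(F)}}\Big\}.$$
For $i\le j$, let $D_i(x)=\Delta$ if $h(x)<l_i$, and $D_i(x)=-\Delta$ if $h(x)>l_i$. On $\{h=l_i\}$, set
$$D_i(x)=\begin{cases}\sigma_F\Delta_F&\text{if }x\in F\in\mathcal F_i,\\ -\Delta&\text{if $x$ is in no member of $\mathcal F_i$ but is above a point of one},\\ \Delta&\text{otherwise.}\end{cases}$$
A point that is above a member of $\mathcal F_i$ and below a point of $F\in\mathcal F_i$ must belong to $F$, by separation and order-convexity. It follows that $D_i$ is nonincreasing. Also $D_i\le D_{i+1}$, since at every point either $D_i=-\Delta$ or $D_{i+1}=\Delta$.

Let $t_i=\lfloor iq/j\rfloor/q$, or $t_i=i/j$ if $q=\infty$. Then $1/(2j)\le t_i-t_{i-1}\le2/j$. Writing $a^{(1)}$ for the first lever, take Bernoulli costs with mean
$$\ell(x,a)=\frac12+j\sum_{i=1}^jD_i(x)\cdot\mathrm{length}\big([0,a^{(1)}]\cap[t_{i-1},t_i]\big).$$
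This mean lies in $[1/4,3/4]$ because $j\Delta\le1/16$. It is convex in $a$ and satisfies Properties 1 and 2.

*The regret.* We use Assouad's method. Fix $F\in\mathcal F_i$ and all signs other than $\sigma_F$. At $x\in F$, the optimal first lever is $t_{i-1}$ for one sign and $t_i$ for the other. The two gaps of any action sum to at least $\Delta_F/2$.

Flipping $\sigma_F$ changes the mean only on $F$, and by at most $4\Delta_F$. The Kullback–Leibler divergence between the two laws of the history is thus at most $\frac{16}3(4\Delta_F)^2T\mu(F)\le\frac13$. By Pinsker's inequality, their total variation distance is below $1/2$.

Each new context is independent of the past. The regret incurred on $F$, averaged over the signs, is therefore at least
$$\frac{T\mu(F)\Delta_F}{8}=\frac{\sqrt{T/k}}{128}\min\big\{k\mu(F),\sqrt{k\mu(F)}\big\}\ge\frac{\sqrt{T/k}}{128}\min\{\beta(F),1\}.$$
The sets $F$ are disjoint. Summing over them and applying Lemma 3 proves the theorem. □

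## 5. Main Algorithm

The algorithm looks for large boxes on which it can ignore the context. It experiments just below and just above a box, and Lemma 1 then certifies the whole box. Large boxes are certified to high accuracy, and small ones only roughly.

Let $R=\lceil\log_2(2T)\rceil$, and let $C_0$ be a sufficiently large absolute integer. *With high probability* means with failure probability $O(T^{-10})$.

### 5.1. A Learner without Contexts

**Lemma 4.** *For each $N\le T$ there is a polynomial-time base learner with the following guarantee. For any $\nu$, given observations in $[0,1]$ with conditional means $\ell_\nu(a_s)$, with high probability*
$$\sum_{s=1}^N[\ell_\nu(a_s)-v_\nu]\le\Gamma\sqrt N.$$
*Here $\Gamma=\tilde O(m^2q^2)$ in regime (A), $\Gamma=\tilde O(m^2)$ in regime (B), and $\Gamma=\tilde O(1)$ in regime (C).*

*Proof.* We use the following result of Fokkema et al. (2024). For a fixed convex function from a convex body in $\mathbb R^D$ to $[0,1]$, observed with subgaussian noise, there is a polynomial-time algorithm whose regret is at most $D^2\sqrt N\,\mathrm{polylog}(N,D,1/\delta)$ with probability $1-\delta$.

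Averaging preserves convexity and submodularity. Regime (B) follows at once. Regime (C) follows by linear interpolation and randomized rounding.

In regime (A), use the body $\{u\in[0,1]^{m\times q}:u_{i,1}\ge\dots\ge u_{i,q}\text{ for all }i\}$. To play $u$, draw one uniform $U\in[0,1]$ and set lever $i$ to $\#\{r:u_{i,r}\ge U\}/q$. The expected cost is the Lovász extension of $\ell_\nu$, which is convex because $\ell_\nu$ is submodular (Lovász 1983, Bach 2019).

By Azuma's inequality, rounding adds $O(\sqrt{NR})$ to the regret in either case. □

We enlarge $\Gamma$ if necessary so that $\Gamma\ge C_0\sqrt R$.

### 5.2. Chains, Cells and Routing

The algorithm runs in epochs $n=1,2,4,\dots$, each with a fixed *incumbent* policy $\pi$. An epoch works through the scales $k=1,2,4,\dots,n$. At scale $k$, put
$$N=n/k,\qquad j=\min\{q,\lfloor\sqrt N\rfloor\},\qquad \kappa=C_0R.$$

The next $k$ contexts are the *anchors*. Partition their distinct values into chains attaining (2), and let $\omega_k$ be the minimum, so that $\mathbb E\,\omega_k=w_j(k)$. List the anchors of each chain in increasing order, with repetitions. Cut each list into consecutive *blocks* of $\kappa$ anchors, leaving fewer than $\kappa$ unused. The *cell* of a block is the box from its first anchor to its last. Anchors are always counted with repetitions.

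**Lemma 5.** *With high probability, the following hold for every $s\le k$ and every union $U$ of $s$ boxes whose endpoints are anchors.*

1. *If $U$ contains at least $\kappa s$ anchors, then $\mu(U)\ge s/k$.*
2. *If $U$ omits $r$ anchors, then $1-\mu(U)\le(2r+CsR)/k$.*

Cells of different chains can overlap, so experiments compete for contexts. However, blocks are disjoint. Part 1 therefore shows that any $s$ cells together have probability at least $s/k$, and this lets us share the contexts.

**Lemma 6.** *Suppose that, for every $s$, any $s$ cells together have probability at least $s/k$. From $O(kR^3)$ further contexts, one can compute functions $p_i\ge0$ such that $p_i$ vanishes outside cell $i$ and $\sum_ip_i\le1$. With high probability, $\int p_i\,d\mu\ge1/(16kR^2)$ for every $i$.*

Appendices B and C prove these lemmas. Each later context $x$ is *routed* to cell $i$ with probability $p_i(x)$. The contexts routed to cell $i$ are i.i.d. from a distribution $\nu_i$ supported on that cell. To *draw* from $\nu_i$ is to wait for the next one. To draw from an equal mixture of two such distributions, we first toss a fair coin.

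### 5.3. Testing a Segment

A *probe* of a distribution $\nu$ runs a fresh base learner for up to $N$ steps. Step $s$ has three parts.

1. Draw $y_s\sim\nu$, play the learner's action $a_s$, and give it the observed cost $L_s$. We call this an *experimental round*.
2. Draw another context from $\nu$, play $\pi$, and observe $L_s'$.
3. Abort if $\sum_{r\le s}(L_r-L_r')>3\Gamma\sqrt N$.

A probe that does not abort returns its list of actions and $\hat v=\frac1N\sum_sL_s$. The abort rule protects against a cell that straddles a sharp switching boundary, where every constant action is expensive.

A *segment* is a run of consecutive blocks in one chain. Its *span* is the box from its first anchor to its last. If it has at least three blocks, its *core* is the box from the last anchor of its first block to the first anchor of its last block.

To *test* such a segment, let $\nu^-$ and $\nu^+$ be the distributions of its first and last cells. Probe $\nu^-$, $\nu^+$ and $\nu^0=(\nu^-+\nu^+)/2$ in turn. *Accept* if no probe aborts and
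$$\hat v^0\le\tfrac12(\hat v^-+\hat v^+)+4\Gamma/\sqrt N. \tag{3}$$
The *rule* of an accepted segment plays a uniformly random entry of the action list from the probe of $\nu^0$. The *excess* of a test is the sum of $\ell(x_t,a_t)-\ell(x_t,\pi)$ over its experimental rounds.

**Lemma 7.** *Given the conclusion of Lemma 6, the following hold for a test with high probability.*

1. *It ends within $C_0nR^3$ rounds.*
2. *Its excess never exceeds $21\Gamma\sqrt N$.*
3. *If the span is $N^{-1/2}$-pure, the segment is accepted.*
4. *If the segment is accepted, its rule has expected gap at most $14\Gamma/\sqrt N$ at every point of its core.*

*Proof.* A test needs at most $6N$ draws. Each round supplies the pending draw with probability at least $1/(16kR^2)$. Since $n=kN$, a Chernoff bound gives part 1.

For one probe, put $e_s=\ell_\nu(a_s)-\int\ell(x,\pi)\,d\nu(x)$. With high probability, the bound in Lemma 4 holds and, by Azuma's inequality, all partial sums of
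$$L_s-\ell_\nu(a_s),\qquad L_s-L_s'-e_s,\qquad \ell(y_s,a_s)-\ell(y_s,\pi)-e_s$$
have absolute value at most $\Gamma\sqrt N$. Assume this for all three probes, and write $\eta=\Gamma/\sqrt N$.

The abort rule keeps $\sum(L_s-L_s')$ at most $3\Gamma\sqrt N+1$. Allowing for one unfinished step, the excess of a probe is at most $5\Gamma\sqrt N+2\le7\Gamma\sqrt N$. This proves part 2.

A completed probe satisfies
$$\Big|\hat v-\frac1N\sum_s\ell_\nu(a_s)\Big|\le\eta,\qquad v_\nu-\eta\le\hat v\le v_\nu+2\eta. \tag{4}$$

Suppose the span is pure. Each of the three distributions then satisfies
$$\int\ell^*\,d\nu\le v_\nu\le\int\ell^*\,d\nu+\eta.$$
The summands in Lemma 4 are nonnegative, so every partial sum of the $e_s$ is at most $\Gamma\sqrt N+N\eta=2\Gamma\sqrt N$. Hence no probe aborts. The same display gives $v_{\nu^0}\le\frac12(v_{\nu^-}+v_{\nu^+})+\eta$, which with (4) implies (3). This proves part 3.

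Finally, suppose the segment is accepted. By (3) and (4), the actions from the probe of $\nu^0$ satisfy
$$\frac1N\sum_s\ell_{\nu^0}(a_s)\le\tfrac12(v_{\nu^-}+v_{\nu^+})+7\eta.$$
Every point of the core is above the first cell and below the last. Multiplying by two and applying Lemma 1 proves part 4. □

### 5.4. The Regret Bound

**Algorithm 1: Chain Bisection**

Start with any constant policy $\pi$. Play $\pi$ in every round that is not experimental, and stop after $T$ rounds. For $n=1,2,4,\dots$:

1. For each scale $k=1,2,4,\dots,n$:
   - Draw the anchors, and construct the chains, blocks and routing functions.
   - Form one segment from all the blocks of each chain.
   - Run $R$ stages of $C_0nR^3$ rounds each. In a stage, discard segments with at most two blocks and test the others in parallel. Store the core and rule of each accepted segment, and retire that segment. Split every other tested segment into two nearly equal halves.
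2. Replace $\pi$ by the following policy. At $x$, find the smallest scale of this epoch with a stored core containing $x$, and use the rule of one such core. If there is none, play $\mathbf 0$.

Parallel tests use different blocks, so they do not interfere. By stage $R$, all remaining segments are short enough to be discarded.

**Lemma 8.** *Suppose the conclusions of Lemmas 5–7 hold throughout scale $k$. Then the total excess at that scale never exceeds $CmR\Gamma\omega_k\sqrt{n/k}$. The probability $u_k$ that a new context lies in no stored core of that scale is at most $CmR^2\omega_k/k$.*

*Proof.* Only segments with impure spans are split. In one stage, the segments of a chain $Q$ are disjoint and ordered. By Lemma 2, the number that are split is at most
$$\min\{mq,\ 2\sqrt N,\ |Q|\}\le4m\min\{j,|Q|\}.$$
The number $V$ of segments created at this scale therefore satisfies
$$V\le\sum_Q\big(1+8mR\min\{j,|Q|\}\big)\le9mR\,\omega_k.$$
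Part 2 of Lemma 7 now bounds the excess.

An anchor outside all stored cores is unused, belongs to a discarded segment, or belongs to an end block of an accepted segment. There are at most $\kappa\omega_k+2\kappa V$ such anchors. There are at most $\min\{V,k\}$ cores, and their endpoints are anchors. Part 2 of Lemma 5 gives the bound on $u_k$. □

**Theorem 2.** *For every $\mu$ and every instance satisfying Properties 1 and 2 in one of the regimes (A)–(C), Algorithm 1 has*
$$\mathrm{Regret}(T)\le C\,m\,\Gamma R^9\,G_q(T).$$
*This is $\tilde O(m^3q^2G_q(T))$ in regime (A), $\tilde O(m^3G_\infty(T))$ in regime (B), and $\tilde O(G_q(T))$ in regime (C).*

*Proof.* Epoch $n$ has a deterministic length between $n$ and $CnR^5$. Hence at most $R$ epochs begin, and each has $n\le T$. For the analysis, let the last epoch run to completion.

A scale has at most $2k$ tests. By a union bound, all conclusions of Lemmas 5–7 hold except with probability $O(R^2T^{-9})$. The failure event contributes $O(1)$ to the regret.

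Let $\pi_t$ be the incumbent in round $t$. Then
$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}g(x_t,\pi_t)+\mathbb E[\text{total excess by round }T]. \tag{5}$$
Since $w_j(k)$ is nondecreasing in $j$, every scale of every epoch satisfies $\sqrt{n/k}\;\mathbb E\,\omega_k\le G_q(T)$. By Lemma 8, the second term of (5) is at most $Cm\Gamma R^3G_q(T)$.

Now let $\pi'$ be the policy produced by epoch $n$. A context first covered at scale $2k$ is uncovered at scale $k$, and its gap is at most $14\Gamma\sqrt{2k/n}$. A context that is never covered has gap at most $1$. Summing over the scales,
$$\begin{aligned}
\int g(x,\pi')\,d\mu(x)&\le\frac{14\Gamma}{\sqrt n}+\sum_{k<n}14\Gamma\sqrt{\frac{2k}n}\,u_k+u_n\\
&\le\frac{Cm\Gamma R^2}{n}\sum_{k\le n}\omega_k\sqrt{\frac nk}.
\end{aligned}$$
The last expression has expectation at most $Cm\Gamma R^3G_q(T)/n$. The policy $\pi'$ is the incumbent for at most $CnR^5$ fresh contexts, so it contributes at most $Cm\Gamma R^8G_q(T)$ to (5). The first incumbent contributes $O(R^5)$. Summing over epochs completes the proof. □

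**Remark 1. Efficient Implementation.** Apart from the base learner, the algorithm solves $O(R^2)$ flow problems and checks membership in boxes. Its running time is polynomial in $T$, $d$, $m$ and, when it is finite, $q$. It never enumerates $\mathcal A$.

**Remark 2. Only Comparisons Are Used.** The algorithm reads contexts only by comparing them. It is unchanged by strictly increasing transformations of individual features, and its regret bound depends on $d$ only through $G_q(T)$.

## 6. Consequences for Specific Context Distributions

**Corollary 1.** *Fix $d$, $m$, a finite $q$ and $\mu$. The minimax regret in regime (A) is $\tilde O(\sqrt T)$ if and only if $w_1(k)=\tilde O(\sqrt k)$.*

*Proof.* Taking $k=T$ in (1), and using $w_j\le jw_1$, gives
$$w_1(T)\le G_q(T)\le q\sqrt T\,\max_{k\le T}\frac{w_1(k)}{\sqrt k}.$$
Apply Theorems 1 and 2. □

**Corollary 2.** *Fix $d$ and $m$. Table 1 gives the minimax regret, up to logarithms, for uniform contexts on $[0,1]^d$. Its upper bounds hold for every fixed bounded density on $[0,1]^d$.*

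*Proof.* Constants in this proof may depend on $d$ and the density. Divide the cube into $s^d$ equal half-open subcubes, where $s=\lfloor k^{1/d}\rfloor$.

The subcubes lie on at most $ds^{d-1}$ diagonals in direction $(1,\dots,1)$. An antichain meets at most one subcube on each diagonal. For a bounded density, the expected largest number of sample points in a subcube is $O(\log 2k)$. Hence $w_j(k)=\tilde O(\min\{k,jk^{1-1/d}\})$.

For the reverse inequality, group the subcubes into at most $ds$ layers by the sum of their indices. Points in different subcubes of one layer are incomparable. Under the uniform distribution, each subcube is occupied with probability at least $1-1/e$. The $j$ largest layers therefore give $w_j(k)=\Omega(\min\{k,jk^{1-1/d}\})$.

For the uniform distribution, it follows that
$$G_q(T)=\tilde\Theta\Big(\max_{k\le T}\min\big\{\sqrt{kT},\ q\sqrt T\,k^{1/2-1/d},\ Tk^{-1/d}\big\}\Big),$$
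and the upper bound holds for any bounded density. The first and third terms meet at $k=T^{d/(d+2)}$. For $d\ge2$, the second term is nondecreasing and meets the third at $k=T/q^2$. For $d=1$, it is decreasing and meets the first at $k=q$. In each case the maximum has the order of the smaller of the two meeting values, which gives Table 1. □

The number of features alone does not determine the rate. Uniform contexts on the diagonal of $[0,1]^d$ have $w_1(k)=1$, so any fixed finite action set allows $\tilde O(\sqrt T)$ regret. Uniform contexts on the antidiagonal of the square have $w_1(k)=k$ and force regret $\tilde\Omega(T)$.

## 7. Conclusions

With i.i.d. contexts and Topkis's conditions, the difficulty of learning is governed by the antichains of a random sample. A shipper with finitely many packaging options and two continuous features of bounded joint density can obtain $\tilde O(\sqrt T)$ regret without ranking its orders. With three or more independent continuous features, a valid ranking is worth a power of $T$. Complementary levers cost only a polynomial factor and need no ranking.

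Several limits remain. The polynomial factors separating Theorems 1 and 2 are probably not sharp, and the logarithmic factors are too large for direct use. Seasonal contexts fall outside the i.i.d. model. Whether ice and insulation are complements in a given operation is an empirical question that we have not tested.

## References

Agrawal S, Zadimoghaddam M, Mirrokni V (2018) Proportional allocation: Simple, distributed, and diverse matching with high entropy. *ICML*.

arXiv:2612.34438 (2026) Optimal and dimension free regret for multi-index bandits. Preprint.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Bach F (2019) Submodular functions: From discrete to continuous domains. *Mathematical Programming* 175.

Chatterjee S, Sen S (2021) Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245.

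Fokkema H, van der Hoeven D, Lattimore T, Mayo JJ (2024) Online Newton method for bandit convex optimisation. *COLT*.

Frank A (1980) On chain and antichain families of a partially ordered set. *Journal of Combinatorial Theory, Series B* 29(2).

Gong EXY, Johnson M. How not to overpackage: AI for sustainability in HelloFresh's service supply chain. Manuscript submitted to *Management Science*.

Greene C, Kleitman DJ (1976) The structure of Sperner $k$-families. *Journal of Combinatorial Theory, Series A* 20(1).

Han Q, Wang T, Chatterjee S, Samworth RJ (2019) Isotonic regression in general dimensions. *Annals of Statistics* 47(5).

Han Y, Zhou Z, Weissman T (2020) Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.

Hazan E, Kale S (2012) Online submodular minimization. *Journal of Machine Learning Research* 13.

Kleitman DJ, Winston KJ (1982) On the number of graphs without 4-cycles. *Discrete Mathematics* 41(2).

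Littlestone N, Warmuth M (1986) Relating data compression and learnability. Manuscript.

Lovász L (1983) Submodular functions and convexity. *Mathematical Programming: The State of the Art*.

Perchet V, Rigollet P (2013) The multi-armed bandit problem with covariates. *Annals of Statistics* 41(2).

Scott C, Nowak RD (2006) Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory* 52(4).

Tao Y, Wang Y (2021) New algorithms for monotone classification. *PODS*.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Operations Research* 26(2).

Valiant LG, Vazirani VV (1986) NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.

Wu Y, Shariff R, Lattimore T, Szepesvári C (2016) Conservative bandits. *ICML*.

## Appendix A: Proof of Lemma 3

Let $Z$ be the set of values in a sample of size $k$. For $Y\subseteq\mathcal X$, let $\Lambda(Y)$ be the largest value of a separated family of subsets of $Y$. We first prove

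$$\mathbb E[1\text{-width of }Z\cap Y]\le C\lambda\log^2(2k)\,\Lambda(Y). \tag{6}$$

For any set $A$, we have $\mathbb P(A\subseteq Z)\le\prod_{x\in A}\beta(x)$. To see this, drop the points of weight one and take a union bound over the sample positions of the others.

If $\beta(Y)\le1$, the left side of (6) is at most $\beta(Y)\le\Lambda(Y)$. Otherwise $\Lambda(Y)\ge1$, and we put $M=8\lambda\Lambda(Y)$.

**Step 1: A heavy set has a point of large degree.** Let $B\subseteq Y$ have $\beta(B)>M$. The *degree* of a point in $B$ is the weight of the points of $B$ comparable with it, itself included. We claim that the largest degree $D$ is at least $\beta(B)/M$.

The points of weight below $1/(2|\mathcal X|)$ have total weight at most $1/2\le\beta(B)/2$. For every other $x\in B$, the weight of $\{p\in B:p\le x\}$ lies in $[1/(2|\mathcal X|),k]$. Hence there are $\delta>0$ and $B'\subseteq B$, with $\beta(B')\ge\beta(B)/(2\lambda)$, such that this weight lies in $(\delta/2,\delta]$ for all $x\in B'$.

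Place an independent Poisson number of marks, with mean $\beta(p)/\delta$, on each $p\in B$. Let $F_p$ consist of those $x\in B'$ for which $\{y\in B:y\le x\}$ carries exactly one mark, located at $p$. These sets are separated: if $x\in F_p$, $y\in F_{p'}$ and $x\le y$, then $p\le y$, so $p=p'$.

Each $x\in B'$ lies in some $F_p$ with probability $te^{-t}\ge1/4$, for some $t\in(1/2,1]$. For some placement of the marks, the sets $F_p$ therefore have total weight at least $\beta(B)/(8\lambda)$. Each has weight at most $D$, so
$$\Lambda(Y)\ge\frac{\beta(B)}{8\lambda\max\{D,1\}}.$$
Thus $\max\{D,1\}\ge\beta(B)/M>1$, which proves the claim.

**Step 2: Counting antichains.** Define
$$I(B)=\sum_{\text{antichains }A\subseteq B}\ \prod_{x\in A}2\beta(x).$$
If $\beta(B)\le M$, then $I(B)\le e^{2M}$.

Otherwise, list $B$ as $b_1,b_2,\dots$ so that $b_i$ has the largest degree within $\{b_i,b_{i+1},\dots\}$. Let $B_i$ be the set of later points incomparable with $b_i$. Step 1 gives $\beta(B_i)\le\max\{M,(1-1/M)\beta(B)\}$. Classifying antichains by their first point,
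$$I(B)=1+\sum_i2\beta(b_i)I(B_i)\le(1+2k)\max_iI(B_i).$$
Since $\beta(Y)\le k$, iteration yields $I(Y)\le(1+2k)^{\lceil M\ln k\rceil}e^{2M}$.

If $W$ is the $1$-width of $Z\cap Y$, then
$$\mathbb E\,2^W\le\sum_{\text{antichains }A\subseteq Y}2^{|A|}\,\mathbb P(A\subseteq Z)\le I(Y).$$
Jensen's inequality gives (6).

**Step 3: Removing $j$ families.** Put $Y_1=\mathcal X$. For $i=1,\dots,j$, choose a separated family in $Y_i$ of value $\Lambda(Y_i)$. Add to each member all points of $Y_i$ lying between two of its points. The family remains separated.

Next, while a member has weight greater than two, delete one of its maximal points. The member remains order-convex within $Y_i$, and its weight remains greater than one. The value of the family is still $\Lambda(Y_i)$.

Let $S_i$ be the union of the members, and put $Y_{i+1}=Y_i\setminus S_i$. Then $\beta(S_i)\le2\Lambda(Y_i)$, and $S_i$ is order-convex within $Y_i$. The numbers $\Lambda(Y_i)$ are nonincreasing, so (6) gives
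$$w_j(k)\le\sum_{i\le j}\beta(S_i)+j\,\mathbb E[1\text{-width of }Z\cap Y_{j+1}]\le C\lambda\log^2(2k)\sum_{i\le j}\Lambda(Y_i). \tag{7}$$

**Step 4: Arranging the families in levels.** Define
$$h(x)=\sum_{i\le j}\Big(\mathbf 1\{x\ge s\text{ for some }s\in S_i\}+\mathbf 1\{x\le s\text{ for no }s\in S_i\}\Big).$$
All $2j$ indicators are nondecreasing. Comparable points with the same value of $h$ therefore agree in every indicator.

Suppose two such points lie in $\bigcup_iS_i$, and let $i$ be the first index for which $S_i$ contains one of them. Both lie in $Y_i$. By the agreement of the indicators, both lie between points of $S_i$. Hence both are in $S_i$, and since they are comparable, they are in the same member.

Now split every member according to the value of $h$. By the previous paragraph, the pieces in any one level form a separated family. Splitting does not lower the total value. Keep the $j$ most valuable of the $2j+1$ levels, which retain at least a third of it.

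Finally, add to each piece all points of $\mathcal X$ lying between two of its points. This makes it order-convex, keeps it in its level, and preserves separation. Inequality (7) completes the proof. □

## Appendix B: Proof of Lemma 5

The case $s=0$ is immediate. For $s\ge1$, fix the sample positions of the endpoints, which can be done in at most $k^{2s}$ ways. Condition on the anchors in those positions. The set $U$ is then fixed, and the remaining $k'\ge k-2s$ anchors are i.i.d.

If $\mu(U)<s/k$, the probability that at least $(\kappa-2)s$ of them fall in $U$ is at most $(e/(\kappa-2))^{(\kappa-2)s}$.

Let $X$ be the number of them outside $U$. A Chernoff bound gives
$$\mathbb P\big(k'(1-\mu(U))>2X+8t\big)\le e^{-t}.$$
Take $t=20sR$. Both claims follow from a union bound over the positions and over $s$. □

## Appendix C: Proof of Lemma 6

Write $I_i$ for cell $i$, and let $S_1$ contain all cell indices. For $r=1,\dots,R^2$ and $i\in S_r$, define
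$$M_r(x)=\#\{i'\in S_r:x\in I_{i'}\},\qquad f_{r,i}(x)=\frac{\mathbf 1\{x\in I_i\}}{M_r(x)},$$
with $0/0=0$. Estimate all the means $\int f_{r,i}\,d\mu$ from $C_0kR$ fresh contexts. If the estimate for $i$ is at least $1/(8k)$, retire $i$ and set $p_i=f_{r,i}/R^2$. The other indices form $S_{r+1}$. An index that never retires gets $p_i=0$. For each $r$ we have $\sum_if_{r,i}\le1$, so $\sum_ip_i\le1$.

By Chernoff bounds, with high probability every retiring index has mean at least $1/(16k)$, and every surviving index has mean at most $1/(4k)$. It remains to show that all indices retire. Summing over the survivors,
$$\int\frac{M_{r+1}}{M_r}\,d\mu\le\frac{|S_{r+1}|}{4k}. \tag{8}$$

Suppose $x$ lies in a cell indexed by $S_{r+R}$. The $R$ ratios $M_{t+1}(x)/M_t(x)$, for $r\le t<r+R$, have product at least $1/k\ge2^{-R}$. By the inequality of arithmetic and geometric means, their sum is at least $R/2$. The hypothesis of the lemma and (8) now give
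$$\frac R2\cdot\frac{|S_{r+R}|}{k}\le R\cdot\frac{|S_r|}{4k}.$$
The number of surviving indices thus halves every $R$ steps. It starts at no more than $k<2^R$, so none survives $R^2$ steps. □
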